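# A cube-root law for branch-and-bound trees in sampled two-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch-and-bound algorithm of Ahmed, Tawarmalani and Sahinidis solves two-stage stochastic programs with pure integer recourse by searching a space of $m$ tender variables, which $S$ scenarios divide into $O(S^m)$ cells. We ask how much of the enumeration of these cells it avoids. We fix $m$, take the first stage continuous, and sample scenarios independently with a smooth, compactly supported right-hand-side density. We assume that the true problem has a nondegenerate optimum with positive marginal recourse costs.

If this optimum is interior to a linear piece of the first-stage cost, the number of leaves of the smallest tree, divided by $S^{m/3}$, has an explicit limit law. Replacing the lower-corner bound by the Lagrangian dual divides this number by a factor that tends to $e^m$. Bisection attains the order $S^{m/3}$. The original branching rule produces order $S^m$ leaves if the marginal costs are positive throughout the bounding box of the feasible tenders. For an optimum on a face of dimension $d\ge1$, bisection needs order $S^{d/3}$ nodes, and no branching into convex sets with Lagrangian bounds achieves a smaller order.

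**Keywords:** stochastic integer programming, branch-and-bound, Lagrangian duality, cube-root asymptotics.

## 1 Introduction

A two-stage stochastic program with pure integer recourse and $S$ equally likely scenarios $(f^s,D^s,h^s)$ can be written in the tender variables $\chi=Tx\in\mathbb R^m$ as

$$z_S=\min_{\chi\in\mathcal X}F_S(\chi),\qquad F_S=\Phi+\Psi_S,\qquad \Psi_S=\frac1S\sum_{s=1}^S\psi^s,$$

where $\mathcal X=TX$ and

$$\Phi(\chi)=\min\{cx\mid x\in X,\ Tx=\chi\},\qquad \psi^s(\chi)=\min\{f^sy\mid D^sy\ge h^s+\chi,\ y\in Y\cap\mathbb Z^{n_2}\}.$$

When the matrices $D^s$ are integral, $\Psi_S$ is constant on each of $O(S^m)$ rectangular cells covering $\mathcal X$.

Schultz *et al.* [13] solved problems of this kind by enumerating candidate points. Ahmed, Tawarmalani and Sahinidis [2] proposed a finite branch-and-bound algorithm in order to avoid enumeration. It bounds $\Psi_S$ on a box by its value at the lower corner, and it splits the box where one of the current second-stage solutions first becomes infeasible. They also showed that the Lagrangian dual of Carøe and Schultz [5] is at least as strong as the lower-corner bound. Ahmed and Shapiro [1] applied the algorithm to sampled scenarios. To our knowledge, neither the growth of the tree with the sample size nor the gain from the Lagrangian dual has been determined.

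Dey *et al.* [7] bounded the size of decomposition trees for random packing programs with a binary first stage. For continuous variables, tree sizes have mainly been studied for a fixed objective and a tolerance $\epsilon\to0$. Du and Kearfott [8] related the clustering of boxes near a minimizer to the convergence order of the bounds, and Robertson *et al.* [12] studied this order for decomposition methods. Hansen *et al.* [9] and Bachoc *et al.* [3] expressed the cost of Lipschitz optimization through integrals of the form $\int(F-\min F+\epsilon)^{-m}$. Our limit has the same form, but here the tolerance is zero and the objective is random and discontinuous.

We determine the tree size as $S\to\infty$, for a smooth right-hand-side density and a nondegenerate optimum with positive marginal recourse costs. Section 2 gives the precise assumptions. Let $d$ be the dimension of the face of $\Phi$ that contains the optimum.

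- If $d=m$ and the marginal costs are positive on the whole bounding box of $\mathcal X$, the branching rule of [2] generates order $S^m$ leaves. This is the order of complete enumeration (Theorem 5.1).
- If $d\ge1$, bisection with the lower-corner bound generates order $S^{d/3}$ nodes. This order is optimal even when Lagrangian bounds and arbitrary convex subdivisions are allowed (Theorems 6.3 and 6.4).
- If $d=m$, the size of the smallest rectangular tree, divided by $S^{m/3}$, has a limit law. On the boxes that matter, the error of the Lagrangian dual is asymptotically $1/e$ times that of the lower corner. The smallest tree therefore shrinks by the factor $e^m$, independently of the data (Theorem 7.2).

The exponent comes from the cube-root asymptotics of Kim and Pollard [10]. In a window of width $S^{-1/3}$ around the optimum, $F_S$ varies by about $S^{-2/3}$ along the face. Both bounds lose an amount proportional to the width of a box, so the window must be cut into boxes of width $S^{-2/3}$. The main difficulty is to show that still smaller boxes contribute little. For this we perturb the sampling distribution so that a nearly optimal region becomes optimal. The idea is adapted from Molchan's argument for fractional Brownian motion [11], and it is related to the isolation lemmas of Beier and Vöcking [4].

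Section 3 describes the bounds and branching rules, and Section 4 establishes properties of the sampled objective. Sections 5, 6 and 7 treat the original rule, bisection and the smallest tree. Section 8 considers groups of scenarios.

## 2 Assumptions

We write $|\cdot|$ for the maximum norm and $\mathbf e_j$ for the unit vectors, and we set $\Phi=+\infty$ outside $\mathcal X$. Assumptions (A1)–(A5) are in force from Section 3 on.

(A1) $X$ is a non-empty polytope and $T$ is deterministic.

(A2) The scenarios are independent copies of a random triple $(f,D,h)$ with $D$ integral. For each $k\in\mathbb Z^m$, the value $v(k)=\min\{fy\mid Dy\ge k,\ y\in Y\cap\mathbb Z^{n_2}\}$ is a bounded random variable.

(A3) The vector $h$ is independent of $(f,D)$ and has a $C^2$ density $p$ with compact support.

Thus $\psi^s(\chi)=v^s(\lceil h^s+\chi\rceil)$ is non-decreasing. Its expectation $\Psi(\chi)=\int \mathrm Ev(\lceil t\rceil)\,p(t-\chi)\,dt$ is $C^2$. Let $F=\Phi+\Psi$.

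(A4) There are a point $\chi^*\in\mathcal X$, a subspace $V$ of dimension $d$ and a number $b_0>0$ such that $\Phi$ is finite and affine near $\chi^*$ on $\chi^*+V$, and
$$F(\chi)-F(\chi^*)\ge b_0\big(|\chi-\chi^*|^2+\operatorname{dist}(\chi-\chi^*,V)\big)\qquad(\chi\in\mathcal X).$$

(A5) All components of $\gamma=\nabla\Psi(\chi^*)$ are positive. We put $\gamma_0=\min_j\gamma_j$.

For $d=m$, assumption (A4) says that $\chi^*$ is the unique minimizer of $F$, that $\Phi$ is affine near it with gradient $-\gamma$, and that $H=\nabla^2\Psi(\chi^*)$ is positive definite. Any point at which $\Psi$ has a positive gradient and a positive definite Hessian is such an optimum for $T=I$, $c=-\gamma$ and a small box $X$. The next result shows that (A4) is generic.

**Proposition 2.1.** *Assume* (A1)–(A3). *For every $c$ and almost every $\theta\in\mathbb R^m$, the problem with first-stage cost $c+\theta T$ satisfies* (A4) *for some $d$.*

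**Proof:** The new objective is $F(\chi)+\theta\chi$. The set $\mathcal X$ splits into finitely many relatively open polytopes $E$ on which $\Phi$ is affine and $\partial\Phi$ is a fixed polyhedron $N_E$. If $V_E$ is the direction space of $E$, the affine hull of $N_E$ is a translate of $V_E^\perp$. We discard three null sets of vectors $\theta$:

- those at which the concave optimal value function is not differentiable;
- those with $-\theta\in\nabla\Psi(E)+\operatorname{relbd}N_E$ for some $E$, a locally Lipschitz image of a set of dimension less than $m$;
- those for which the projection of $-\theta$ on some $V_E\neq\{0\}$ is a critical value of $\nabla(F|_E)$, a null set by Sard's theorem.

For any remaining $\theta$ the minimizer $\chi^*$ is unique, say $\chi^*\in E$. Moreover, $-\theta-\gamma$ lies in the relative interior of $N_E$, and $H$ is positive definite on $V_E$. A step $w$ therefore raises the objective by at least $b\operatorname{dist}(w,V_E)+\frac12w^THw-o(|w|^2)$ for some $b>0$. This gives (A4) near $\chi^*$. Uniqueness and compactness give it elsewhere. □

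Below, $C$ and $b$ are positive constants that may change from line to line. They may depend on the model and on parameters held fixed, but not on $S$, which is always taken large. We write $X_S=O_P(a_S)$ if $X_S/a_S$ is bounded in probability.

## 3 Bounds and Branching Rules

The *breakpoints* of scenario $s$ on axis $j$ are the points of $\mathbb Z-h^s_j$. The function $\psi^s$ is left-continuous, and it changes only when a coordinate passes a breakpoint. A *box* is a set $P=(l,u]=\prod_j(l_j,u_j]$. Let $l^+$ be a point of $P$ so close to $l$ that no interval $(l_j,l_j^+]$ contains a breakpoint.

### 3.1 Lower Bounds

The lower-corner and Lagrangian bounds of [2] are

$$\beta_{LC}(P)=\min_{[l,u]}\Phi+\Psi_S(l^+),$$

$$\beta_{LD}(P)=\sup_{\sum_s\lambda^s=0}\ \frac1S\sum_s\min\{(c+\lambda^s)x+\psi^s(Tx\vee l^+)\mid x\in X,\ l\le Tx\le u\},$$

where $\vee$ is the componentwise maximum. Neither bound decreases when $P$ shrinks, and $\beta_{LC}(P)\le\beta_{LD}(P)\le\inf_PF_S$ [2, Proposition 7.1].

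For a convex set $E\subseteq X$, define $\beta_{LD}(E)$ in the same way, with inner problems $\inf_{x\in E}\{(c+\lambda^s)x+\psi^s(Tx)\}$. Then $\beta_{LD}(P)\le\beta_{LD}(\{x\in X\mid Tx\in P\})$.

Fix a $d$-dimensional simplex $\mathcal U\subseteq\chi^*+V$ on which $\Phi$ is affine, with $\chi^*$ in its relative interior. Interpolating optimal solutions at its vertices gives an affine map $x:\mathcal U\to X$ with $Tx(\chi)=\chi$ and $cx(\chi)=\Phi(\chi)$. The *trace* of a convex set $E$ is $\{\chi\in\mathcal U\mid x(\chi)\in E\}$. The trace of a box $P$ is $P\cap\mathcal U$.

**Lemma 3.1.**

(i) *If $a^s$ is affine and $a^s(\chi)\le\psi^s(\chi\vee l^+)$ on $[l,u]$ for each $s$, then $\beta_{LD}(P)\ge\min_{[l,u]}(\Phi+\frac1S\sum_sa^s)$.*

(ii) *If $\mu^1,\dots,\mu^S$ are finitely supported probability measures on the trace of a box or convex set, all with mean $\chi$, then its Lagrangian bound is at most $\Phi(\chi)+\frac1S\sum_s\int\psi^sd\mu^s$.*

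**Proof:** For (i), take $\lambda^s=(\frac1S\sum_{s'}\nabla a^{s'}-\nabla a^s)T$. For (ii), bound the $s$th inner problem by the $\mu^s$-average of its objective at the points $x(\cdot)$. The multipliers cancel because all these averages of $x(\cdot)$ equal $x(\chi)$. □

Suppose that the trace contains $\chi\pm w$. Letting each scenario use the better of $\chi$ and the even mixture of $\chi\pm w$ gives

$$\beta_{LD}\le F_S(\chi)-\frac1S\sum_s\Big(\psi^s(\chi)-\tfrac12\psi^s(\chi-w)-\tfrac12\psi^s(\chi+w)\Big)_+ .\tag{1}$$

By part (i) and linear programming duality, adding Benders cuts to the lower-corner bound gives a bound between $\beta_{LC}$ and $\beta_{LD}$.

### 3.2 Branching

The algorithm selects an open box with the least inherited bound and computes its own bound. It updates the incumbent with a minimizer of $\Phi$ on the closed box, and it discards boxes whose bounds reach the incumbent value. If the selected box survives, it is split, and its children inherit its bound.

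*The original rule* [2]. Let $\mathcal B$ be the smallest closed box containing $\mathcal X$. The root $(l^0,u^0]$ is obtained from $\mathcal B$ by moving each lower end to the nearest breakpoint strictly below it. At a box $(l,u]$, let $y^s$ solve scenario $s$ at $l^+$, and put
$$\pi_j=\min_s\{(D^sy^s)_j-h^s_j\}.$$
This is a breakpoint greater than $l_j$. An axis with $\pi_j<u_j$ is split at $\pi_j$, and our results hold however this axis is chosen. If there is no such axis, every $y^s$ is feasible on all of $[l,u]$. The incumbent value is then at most $\beta_{LC}$, and the box is discarded.

*The bisection rule.* Start from a fixed half-open cube $\mathcal R$ containing $\mathcal B$ in its interior. Halve a longest side as long as it exceeds $1/S$, and use the original rule afterwards.

Both rules terminate finitely with an exact optimum, because there are finitely many breakpoints in the root.

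A *certificate* is a binary tree of boxes, formed by axis-parallel splits, whose root contains $\mathcal X$ and whose leaves all have bound at least $z_S$. Every terminating run produces one. Let $N_{LC}$ and $N_{LD}$ be the least numbers of leaves of certificates for the two bounds.

## 4 Structural Properties

Put
$$G_S=F_S-z_S,\qquad \Delta_S=\Psi_S-\Psi,\qquad L=\frac{\log S}{S},\qquad W_K=\chi^*+S^{-1/3}(-K,K]^m .$$

By (A3), a scenario has a breakpoint in an interval $I$ of a given axis with probability at most $C|I|$. It has breakpoints in intervals $I,I'$ of two different axes with probability at most $C|I||I'|$.

Let $J_{jk}=v(k+\mathbf e_j)-v(k)$ be the jump across the facet $\Gamma_{jk}=\{t\mid t_j=k_j,\ \lceil t_i\rceil=k_i\text{ for }i\ne j\}$. Taking difference quotients gives

$$\partial_j\Psi(\chi)=\sum_{k\in\mathbb Z^m}\mathrm EJ_{jk}\int_{\Gamma_{jk}}p(t-\chi)\,dt .\tag{2}$$

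Define $\sigma_j^2$ by the same sum at $\chi=\chi^*$, with $\mathrm EJ_{jk}^2$ in place of $\mathrm EJ_{jk}$. It is positive by (A5). For independent standard two-sided Brownian motions $B_1,\dots,B_m$, let

$$Z(t)=\tfrac12t^THt+\sum_{j=1}^m\sigma_jB_j(t_j).$$

**Lemma 4.1.** *There are events $\mathcal G_S$ with $\Pr(\mathcal G_S)\to1$ on which the following hold throughout the closure of $\mathcal R$.*

(i) *No two scenarios share a breakpoint on an axis. The fraction of scenarios with a breakpoint in any interval of length $\delta$ is at most $C(\delta+L)$. The fraction with breakpoints in two different sides of any closed cube of side $\delta$ is at most $C(\delta^2+L)$.*

(ii) $|\Delta_S(\chi)-\Delta_S(\chi')|\le C(\sqrt{|\chi-\chi'|L}+L)$.

**Proof:** Breakpoints of different scenarios are almost surely distinct. By Bernstein's inequality, an average of $S$ independent bounded variables with second moment at most $q$ deviates from its mean by more than $C(\sqrt{qL}+L)$ with probability at most $S^{-2m-3}$. Apply this to all intervals, cubes and pairs of points of the grid $S^{-1}\mathbb Z^m$. The second moments are $O(\delta)$, $O(\delta^2)$ and $O(|\chi-\chi'|)$, respectively. Enlarging intervals and cubes to the grid proves (i). By (i), rounding a point to the grid changes $\Delta_S$ by $O(L)$, which proves (ii). □

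On $\mathcal G_S$, it follows that $G_S=F-F(\chi^*)+o(1)$ uniformly on $\mathcal X$, and that

$$|\Psi_S(\chi)-\Psi_S(\chi')|\le C(|\chi-\chi'|+L).\tag{3}$$

For fixed $K$, uniformly over $\chi,\chi'$ in the closure of $W_K$ with $|\chi-\chi'|\le2S^{-1/2}$, we also have

$$\Psi_S(\chi)-\Psi_S(\chi')=\gamma(\chi-\chi')+o(S^{-2/3}).\tag{4}$$

Parts (i) and (iii) of the next lemma follow the method of [10].

**Lemma 4.2.**

(i) *There are random variables $M_S=O_P(1)$ such that*
$$G_S(\chi)\ge b|\chi-\chi^*|^2-M_SS^{-2/3}\ \text{ on }\mathcal X,\qquad G_S(\chi)\le C|\chi-\chi^*|^2+2M_SS^{-2/3}\ \text{ on }\mathcal U.$$

(ii) *On $\mathcal G_S$, every $\chi\in\mathcal X$ satisfies $\operatorname{dist}(\chi-\chi^*,V)\le C(G_S(\chi)+L)$.*

(iii) *If $d=m$, the process $g_S(t)=S^{2/3}G_S(\chi^*+S^{-1/3}t)$ converges in distribution to $Z-\min Z$, in the uniform norm on every bounded set. Almost surely, the minimizers of $Z$ form a set of measure zero.*

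**Proof:** We use two results on the empirical process $\sqrt S\,(\text{sample mean}-\text{mean})$ over a class of functions. Let $N(\epsilon)$ be the $L_2$ bracketing number of the class, and let $\mathcal J(t)=\int_0^t\sqrt{1+\log N(\epsilon)}\,d\epsilon$.

- The expected supremum of the absolute value of the process is at most a constant times $\mathcal J$ at the $L_2$ norm of an envelope [14, Corollary 19.35].
- Let classes $\{\varphi_{S,t}\}$ be indexed by a bounded cube. Suppose that their envelopes are bounded in $L_2$ and are uniformly $o(\sqrt S)$, that the maps $t\mapsto\varphi_{S,t}$ are uniformly equicontinuous in $L_2$, that $\mathcal J(t)\to0$ as $t\to0$ uniformly in $S$, and that the covariances converge. Then the processes converge in distribution, in the uniform norm, to the centered Gaussian process with the limiting covariance [14, Theorem 19.28].

Part (i): The class $\{\psi^1(\chi)-\psi^1(\chi^*)\mid|\chi-\chi^*|\le r\}$ has an envelope of norm at most $C\sqrt r$. By monotonicity, the two extreme corners of a cube of side $\epsilon^2/C$ give an $\epsilon$-bracket. Hence $N(\epsilon)\le(1+Cr/\epsilon^2)^m$, and
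$$\mathrm E\sup_{|\chi-\chi^*|\le r}|\Delta_S(\chi)-\Delta_S(\chi^*)|\le C\sqrt{r/S}.$$
Let
$$M_S=S^{2/3}\sup_{\chi\in\mathcal X}\Big(|\Delta_S(\chi)-\Delta_S(\chi^*)|-\frac{b_0}2|\chi-\chi^*|^2\Big).$$
Markov's inequality on the shells with radii $2^kS^{-1/3}$ gives
$$\Pr(M_S>M)\le \frac CM+\sum_{k\ge1}\frac{C2^{k/2}}{M+b4^k},$$
which tends to zero as $M\to\infty$. By (A4),
$$F_S(\chi)-F_S(\chi^*)\ge\frac{b_0}2|\chi-\chi^*|^2-M_SS^{-2/3}.$$
This proves the first inequality and shows that $G_S(\chi^*)\le M_SS^{-2/3}$. The second inequality follows because $F-F(\chi^*)\le C|\chi-\chi^*|^2$ on $\mathcal U$.

Part (ii): Outside any fixed neighborhood of $\chi^*$ we have $G_S\ge b$, so we may take $\chi$ close to $\chi^*$. The function $w\mapsto\Phi(\chi^*+w)-\Phi(\chi^*)+\gamma w$ is positively homogeneous near zero. By (A4), it is at least $b_0\operatorname{dist}(w,V)$, and it vanishes on $V$ near zero. Let $\chi'$ be a point of $\chi^*+V$ nearest to $\chi$, and let $t=|\chi-\chi'|$. Then
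$$F(\chi)-F(\chi')\ge b_0t-C|\chi-\chi^*|t\ge b_0t/2.$$
Thus $G_S(\chi)\ge F_S(\chi)-F_S(\chi')\ge b_0t/2-C(\sqrt{tL}+L)$, which gives the claim.

Part (iii): Take $\varphi_{S,t}=S^{1/6}(\psi^1(\chi^*+S^{-1/3}t)-\psi^1(\chi^*))$ for $|t|\le K$. The estimates in part (i) verify the conditions on envelopes, equicontinuity and brackets.

Except on an event of probability $O(S^{-2/3})$, the scenario has at most one breakpoint in the sides of the window. If this breakpoint lies at $\chi_j^*+S^{-1/3}\tau$ on axis $j$ and has jump $J$, then $\varphi_{S,t}=S^{1/6}J(\mathbf 1\{t_j>\tau\}-\mathbf 1\{0>\tau\})$. The calculation behind (2) shows that the covariances converge to those of $\sum_j\sigma_jB_j(t_j)$. The drift converges to $\frac12t^THt$. By (i), the rescaled minimizers are $O_P(1)$, and almost surely $Z(t)\to\infty$ as $|t|\to\infty$. The minimum values therefore converge jointly with the processes.

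Finally, a fixed $t$ is almost surely not a local minimizer of $Z$, by the law of the iterated logarithm. Fubini's theorem gives the last assertion. □

## 5 The Original Branching Rule

Each split of the original rule removes a slab of width about $1/S$. Near the optimum, a box cannot be discarded until it is that thin in every direction.

**Theorem 5.1.** *Suppose that $d=m$ and that $\nabla\Psi>0$ on $\mathcal B$. With probability tending to one, the original rule generates between $bS^m$ and $CS^m$ leaves. This holds for every node selection rule and every bound between $\beta_{LC}$ and $\beta_{LD}$.*

**Proof:** All splits occur at breakpoints, which gives the upper bound.

Call an interval of axis $j$ *flat* if all the $\psi^s$ are constant over it along some line that is parallel to axis $j$ and meets $\mathcal B$. When a box is split at $\pi_j$, the interval $(l_j,\pi_j]$ is flat, because each $y^s$ stays feasible over it along the line through $l^+$. If another coordinate of $l^+$ lies below $\mathcal B$, it can be raised to $\mathcal B$ without passing a breakpoint. By induction, the $j$th side of every node is flat or ends at $u_j^0$.

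*Leaves near $\chi^*$ have only flat sides.* Choose $\rho<1/4$ so small that the cube of radius $3\rho$ about $\chi^*$ lies in $\mathcal U$, and that on this cube $\nabla\Psi\ge\gamma/2$ and $F-F(\chi^*)\le\gamma_0\rho/8$. Suppose that a node contains a point $\chi$ with $|\chi-\chi^*|\le\rho$, and that its $j$th side ends at $u_j^0$. Then it also contains $\chi+2\rho\mathbf e_j$. Each scenario jumps at most once between these two points. On $\mathcal G_S$, inequality (1) at their midpoint gives
$$\beta_{LD}-z_S\le G_S(\chi+\rho\mathbf e_j)-\tfrac12\big(\Psi_S(\chi+\rho\mathbf e_j)-\Psi_S(\chi)\big)\le\frac{\gamma_0\rho}8-\frac{\gamma_0\rho}4+o(1)<0.$$
The node is therefore not a leaf.

*Flat intervals are typically short.* Fix $j$. Cover the projection of $\mathcal B$ along axis $j$ by $n$ closed cubes of side $\rho'$ with centers in that projection. Let $I\subseteq(\chi_j^*-\rho,\chi_j^*+\rho)$ be an open interval.

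Along the line through the center of a cube, the expected increase of $\psi^1$ over $I$ is at least $b|I|$. Since jumps are bounded, a jump occurs there with probability at least $b_1|I|$, where $b_1$ does not depend on $\rho'$. The probability that the scenario has a breakpoint in $I$ and another in a side of the cube is at most $C\rho'|I|$. Fix $\rho'$ with $C\rho'\le b_1/2$. Then, with probability at least $b_1|I|/2$, the scenario jumps over $I$ on every line through the cube.

Call $I$ *blocked* if, for each of the $n$ cubes, some scenario does this. A blocked interval is not contained in a flat one. An interval of length $K/S$ is blocked with probability at least $1-ne^{-b_1K/2}$, which exceeds $3/4$ for a large constant $K$.

Place $\lfloor2\rho S/K\rfloor$ disjoint such intervals in $(\chi_j^*-\rho,\chi_j^*+\rho)$. Changing one scenario affects at most two of them. By the bounded differences inequality, at least half are blocked with probability tending to one. No flat interval contains the left endpoints of two blocked intervals.

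The product of these sets of endpoints over all $j$ consists of at least $bS^m$ points within distance $\rho$ of $\chi^*$. No leaf contains two of them. □

## 6 Bisection and the Cube-Root Law

### 6.1 Near-Optimal Points

Let $a=1/(10m)$. The next lemma shows that the $\epsilon$-optimal points occupy few cubes of side $S\epsilon^2$.

**Lemma 6.1.** *Fix $K$ and $C_0$. Let $S^{-1+a}\le\epsilon\le C_0S^{-2/3}$ and $r=S\epsilon^2$. Let $\mathcal Q$ be a non-random family of $n$ closed cubes of the grid $r\mathbb Z^m$, each meeting $W_K$. Let $\mathcal E_Q$ be the event that $\mathcal G_S$ holds and $G_S\le\epsilon$ somewhere in $Q$. Then*
$$\sum_{Q\in\mathcal Q}\Pr(\mathcal E_Q)\le Cn^{1/4}.$$

**Proof:** Fix $Q=\prod_j[q_j,q_j+r]$, and let $Q^+=\prod_j[q_j-r,q_j+2r]$. Let $\mathcal M_Q$ be the event that all minimizers of the sampled objective lie in $Q^++\mathbb Z^m$. Put $\eta=2/(\gamma_0S\epsilon)$, so that
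$$\eta\to0,\qquad\eta r=2\epsilon/\gamma_0,\qquad S\eta^2r=4/\gamma_0^2 .$$

*The perturbation.* Let $A_j$ be the set of vectors $h$ with a breakpoint in $(q_j-r,q_j)$ on axis $j$, and let
$$p_j(h)=\mathbf 1_{A_j}(h)\min\{p(h),p(h-2r\mathbf e_j)\}.$$
Independently for each scenario, replace $h$ by $h-2r\mathbf e_j$ with probability $\eta p_j(h)/p(h)$, for $j=1,\dots,m$, and otherwise leave it unchanged. Such a move carries a breakpoint from the left of $Q$ to its right.

The new right-hand sides have density $p'=p+\eta\sum_j(p_j(\cdot+2r\mathbf e_j)-p_j)$. Hence $p'=(1+\zeta)p$, where $|\zeta|\le m\eta$, $\mathrm E\zeta=0$ and $\Pr(\zeta\ne0)\le Cr$. The likelihood ratio of the whole sample has fourth moment
$$\big(\mathrm E(1+\zeta)^4\big)^S\le(1+C\eta^2r)^S\le C.$$
Writing $\Pr'$ for the law of the new sample, Hölder's inequality gives

$${\Pr}'(\mathcal M_Q)\le C\Pr(\mathcal M_Q)^{3/4}.\tag{5}$$

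*The savings.* The new objective is $F_S'=F_S-\sum_jR_j$, where $R_j\ge0$ is the saving from the scenarios moved along axis $j$. We have $R_j(\chi)=0$ unless $\chi_j\in[q_j-r,q_j+2r]+\mathbb Z$.

A moved scenario saves a jump $J_{jk}$ when $h_j+\chi_j\in(k_j,k_j+2r]$. The condition $h\in A_j$ selects a part of this interval of length at most $r$, and of length exactly $r$ if $\chi\in Q$. Since $p$ is Lipschitz, (2) yields
$$\mathrm ER_j(\chi)\le\eta r\big(\partial_j\Psi(\chi)+O(r)\big),\quad\text{with equality for }\chi\in Q.$$

The summands of $R_j(\chi)$ are bounded and have second moment $O(\epsilon)$. By Bernstein's inequality, $R_j$ is within any prescribed constant multiple of $\epsilon$ of its mean at all points of $S^{-1}\mathbb Z^m\cap\mathcal R$, except with probability $CS^m\exp(-bS^a)$. Every new breakpoint is an old one or an old one shifted by $2r$. On $\mathcal G_S$, rounding to the grid therefore changes $R_j$ and its mean by $O(L)=o(\epsilon)$.

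Choose $\rho$ so that $|\nabla\Psi-\gamma|\le\gamma_0/(16m)$ within distance $\rho$ of $\chi^*$. On $\mathcal G_S$, outside the exceptional event, we obtain $R_j\le C\epsilon$ on $\mathcal X$ and
$$R_j\ge\eta r\Big(\gamma_j-\frac{\gamma_0}{8m}\Big)\text{ on }Q,\qquad R_j(\chi)\le\eta r\Big(\gamma_j+\frac{\gamma_0}{8m}\Big)\text{ for }\chi\in\mathcal X,\ |\chi-\chi^*|\le\rho .$$

*The new minimizers.* Suppose also that $G_S(\chi^0)\le\epsilon$ for some $\chi^0\in Q$. Then
$$F_S'(\chi^0)\le z_S+\epsilon-\eta r\Big(\sum_j\gamma_j-\frac{\gamma_0}8\Big).$$
Let $\chi\in\mathcal X$ lie outside $Q^++\mathbb Z^m$. If $|\chi-\chi^*|>\rho$, then $F_S'(\chi)\ge z_S+b-C\epsilon>F_S'(\chi^0)$. Otherwise we use the fact that at least one $R_j(\chi)$ vanishes:
$$F_S'(\chi)\ge z_S-\eta r\Big(\sum_j\gamma_j-\frac{7\gamma_0}8\Big)\ge F'_S(\chi^0)+\frac\epsilon2 .$$
Thus $\mathcal M_Q$ holds for the new sample. By (5),
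$$\Pr(\mathcal E_Q)\le C\Pr(\mathcal M_Q)^{3/4}+CS^m\exp(-bS^a).$$

The cubes $Q^+$ lie in a set of diameter less than one, so at most $4^m$ of the events $\mathcal M_Q$ occur together. Hence $\sum_Q\Pr(\mathcal M_Q)\le4^m$, and $\sum_Q\Pr(\mathcal M_Q)^{3/4}\le Cn^{1/4}$. The remaining terms are negligible because $n$ is polynomially bounded in $S$. □

### 6.2 The Upper Bound

Consider the tree obtained by applying the bisection rule for as long as a split is possible. Call a node *live* if $\beta_{LC}\le z_S$. Ancestors of live nodes are live. For $A\ge1$, let $n_S(A)$ count the live nodes whose longest side lies outside the open interval $(A^{-1}S^{-2/3},AS^{-2/3})$. In particular, $n_S(1)$ counts all live nodes.

**Proposition 6.2.** *Let $d\ge1$. For every $\alpha>0$ there is a constant $C_\alpha$ such that, for every $A\ge1$,*
$$\limsup_{S\to\infty}\Pr\big(n_S(A)>C_\alpha A^{-1/2}S^{d/3}\big)\le\alpha .$$

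**Proof:** Choose $M$ with $\Pr(M_S>M)\le\alpha/2$ for all $S$, and restrict all counts to the event $\mathcal G_S\cap\{M_S\le M\}$. In the halving phase it suffices, up to a factor $2^m$, to count cubes. Write their side as $\delta=\xi S^{-2/3}$, and let $\delta_0$ be the smallest side that is at least $S^{-1+a}$.

Let a cube of side $\delta\ge\delta_0$ be live, and let $\chi$ minimize $\Phi$ on its closure. By (3), $G_S(\chi)\le C_0\delta$ for a constant $C_0\ge1$. Lemma 4.2 then gives

$$|\chi-\chi^*|\le C(\sqrt\delta+S^{-1/3}),\qquad\operatorname{dist}(\chi-\chi^*,V)\le C\delta .\tag{6}$$

If $\xi\ge1$, the region (6) meets at most $C\delta^{-d/2}=C\xi^{-d/2}S^{d/3}$ closed cubes of side $\delta$.

If $\xi<1$, apply Lemma 6.1 with $\epsilon=C_0\delta$. Here $\delta\le r=C_0^2\xi^2S^{-1/3}$. The region (6) meets $n\le C\xi^{-2d}$ cubes of side $r$. Its part in each of them meets at most $C(r/\delta)^d\le C\xi^dS^{d/3}$ closed cubes of side $\delta$. The expected number of live cubes of side $\delta$ is therefore at most
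$$Cn^{1/4}\xi^dS^{d/3}\le C\xi^{d/2}S^{d/3}.$$

Summing these two geometric series over $\xi\ge A$ and $\xi\le1/A$ gives $CA^{-d/2}S^{d/3}$, with $C$ independent of $A$.

It remains to count the descendants of live cubes of side $\delta_0$. The expected number of these cubes is at most $CS^{d/6+ad/2}$. Each is halved into $O(S^{am})$ cubes of side at most $1/S$. By Lemma 4.1(i), each of those has $O(\log S)$ breakpoints per axis, and hence $O(\log^mS)$ descendants. Since $ad/2+am\le3/20<d/6$, the expected total is $o(S^{d/3})$. Markov's inequality completes the proof. □

**Theorem 6.3.** *If $d\ge1$, the algorithm with the lower-corner bound and the bisection rule finds an exact optimum and terminates after generating $O_P(S^{d/3})$ nodes.*

**Proof:** While the incumbent value exceeds $z_S$, some open node contains an optimal point and has inherited bound at most $z_S$. Once the incumbent value equals $z_S$, all nodes with larger inherited bounds are discarded. Hence every selected node other than the root has a live parent. At most $1+2n_S(1)$ nodes are selected, and each generates at most two nodes. Proposition 6.2 gives the claim. □

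### 6.3 The Lower Bound

Let $N_{\rm cvx}$ be the least number of convex sets $E\subseteq X$ that cover $X$ and satisfy $\beta_{LD}(E)\ge z_S$. Then $N_{\rm cvx}\le N_{LD}\le N_{LC}$. The number $N_{\rm cvx}$ also bounds from below the trees that branch on first-stage variables or on arbitrary hyperplanes in their space.

**Theorem 6.4.** *If $d\ge1$, then $S^{d/3}/N_{\rm cvx}=O_P(1)$.*

**Proof:** Work on $\mathcal G_S\cap\{M_S\le M\}$. On $W=W_1\cap(\chi^*+V)$ we have $G_S\le C_1S^{-2/3}$ by Lemma 4.2(i). Fix $A>2C_1/\gamma_0$.

Suppose that the trace of $E$ contains points $\chi\pm w\in W$ with $|w|=AS^{-2/3}$. Choose $j$ and the sign of $w$ so that $w_j=|w|$. Consider a scenario whose only breakpoint in the sides of the closed cube of radius $|w|$ about $\chi$ lies in $[\chi_j-w_j,\chi_j)$ on axis $j$. It contributes half of its jump to the sum in (1). By Lemma 4.1(i) and (4), the sum of these jumps divided by $S$ is
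$$\Psi_S(\chi)-\Psi_S(\chi-w_j\mathbf e_j)-O(L)=(\gamma_jA+o(1))S^{-2/3}.$$
Thus $\beta_{LD}(E)-z_S\le(C_1-\gamma_0A/2+o(1))S^{-2/3}<0$.

Since traces are convex, the trace of each member of a valid cover meets $W$ in a set of diameter at most $2AS^{-2/3}$. Comparing $d$-dimensional volumes gives $N_{\rm cvx}\ge bS^{d/3}$, where $b$ depends on $M$. □

## 7 The Smallest Tree

Throughout this section $d=m$. We first compute the errors of the two bounds.

**Lemma 7.1.** *Fix $K$ and $A$. On $\mathcal G_S$, uniformly over boxes $P=(l,l+\delta]\subseteq W_K$ with $|\delta|\le AS^{-2/3}$ and over $\chi\in P$,*
$$\beta_{LC}(P)=F_S(\chi)-\sum_j\gamma_j\delta_j+o(S^{-2/3}),\qquad \beta_{LD}(P)=F_S(\chi)-\frac1e\sum_j\gamma_j\delta_j+o(S^{-2/3}).$$

**Proof:** On the closed box, $\Phi$ is affine with gradient $-\gamma$. By (4), $F_S=F_S(l)+o(S^{-2/3})$ there, and the first formula follows.

Call a scenario *exceptional* if it has breakpoints in two sides of the closed box, or a breakpoint at some $l_j$. By Lemma 4.1(i), replacing each exceptional scenario by the constant $\psi^s(l)$ changes $\beta_{LD}(P)$ by $O(L)$.

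Use the coordinates $\xi_j=(\chi_j-l_j)/\delta_j\in[0,1]$. Every scenario is now either constant or of the form
$$\psi^s(l)+J^s\mathbf 1\{\xi_j>\tau^s\}$$
for a single axis $j$ and some $\tau^s\in(0,1)$. Let the measure $\nu_j$ place mass $J^s/S$ at $\tau^s$ for each scenario of axis $j$. By (4),
$$\nu_j((0,\tau))=\Psi_S(l+\tau\delta_j\mathbf e_j)-\Psi_S(l)+O(L)=\gamma_j\delta_j\tau+o(S^{-2/3})$$
uniformly in $\tau$. Put $\tau_*=1-1/e$. Integration by parts gives, uniformly for $\xi_j\in[0,1]$,

$$\begin{aligned}\int_{(0,\tau_*)}\frac{\xi_j-\tau}{1-\tau}\,d\nu_j(\tau)&=\gamma_j\delta_j\int_0^{\tau_*}\frac{\xi_j-\tau}{1-\tau}\,d\tau+o(S^{-2/3})\\&=\gamma_j\delta_j\Big(\xi_j-\frac1e\Big)+o(S^{-2/3}).\end{aligned}\tag{7}$$

For a scenario with $\tau^s<\tau_*$, take the affine minorant
$$a^s=\psi^s(l)+J^s\,\frac{\xi_j-\tau^s}{1-\tau^s}.$$
For every other scenario take $a^s=\psi^s(l)$. Since $\Phi=\Phi(l)-\sum_j\gamma_j\delta_j\xi_j$, equation (7) shows that on the whole closed box

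$$\Phi+\frac1S\sum_sa^s=F_S(l)-\frac1e\sum_j\gamma_j\delta_j+o(S^{-2/3}).\tag{8}$$

Lemma 3.1(i) gives the required lower estimate of $\beta_{LD}(P)$.

For the upper estimate, let $\bar\chi$ be the point with all $\xi_j=\tau_*$. For a scenario of axis $j$ with $\tau^s<\tau_*$, write $\bar\chi$ as a mixture of the two points obtained from it by setting $\xi_j=\tau^s$ and $\xi_j=1$. For every other scenario use $\bar\chi$ itself. In each case the average cost is $a^s(\bar\chi)$. Lemma 3.1(ii) and (8) complete the proof. □

**Theorem 7.2.** *Let $d=m$, and put*
$$\kappa=m^m\gamma_1\cdots\gamma_m,\qquad \mathcal I=\int_{\mathbb R^m}\frac{dt}{(Z(t)-\min Z)^m}.$$
*Then $0<\mathcal I<\infty$ almost surely, and*
$$S^{-m/3}(N_{LC},N_{LD})\longrightarrow(\kappa\mathcal I,\ e^{-m}\kappa\mathcal I)\quad\text{in distribution}.$$
*In particular, $N_{LC}/N_{LD}\to e^m$ in probability.*

**Proof:** Let $(N,\vartheta)$ be either $(N_{LC},1)$ or $(N_{LD},1/e)$. For $K,\lambda>0$, define
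$$\mathcal I_S(K,\lambda)=\int_{|t|\le K}\max\{g_S(t),\lambda\}^{-m}dt .$$
By Lemma 4.2(iii), this converges in distribution to the corresponding integral $\mathcal I(K,\lambda)$ for $Z-\min Z$. The latter increases to $\mathcal I$ as $K\uparrow\infty$ and $\lambda\downarrow0$.

We work on $\mathcal G_S\cap\{M_S\le M\}$, where $g_S$ is bounded on $|t|\le K$ by a constant.

*Lower estimate.* Intersect the leaves of a certificate with $W_K$. The resulting boxes still have bounds at least $z_S$. Their sides are $O(S^{-2/3})$: otherwise Lemma 7.1, with a large fixed $A$, would give a sub-box with bound below $z_S$. The lemma therefore applies to each of these boxes. For every $\chi$ in the box, it gives
$$\vartheta\sum_j\gamma_j\delta_j\le G_S(\chi)+o(S^{-2/3}).$$
By the inequality of arithmetic and geometric means, the volume of the box is at most $(G_S(\chi)+o(S^{-2/3}))^m/(\vartheta^m\kappa)$. Integrating the reciprocal of this volume over $W_K$ yields

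$$S^{-m/3}N\ge\vartheta^m\kappa\,\mathcal I_S(K,\lambda)-o(1).\tag{9}$$

By Theorem 6.3, the left side is $O_P(1)$. Hence the variables $\mathcal I(K,\lambda)$ are bounded in probability, uniformly in $K$ and $\lambda$, and $\mathcal I<\infty$ almost surely. Its positivity is clear.

*Upper estimate.* Consider the cubes of the bisection tree with side in $[S^{-1/2},2S^{-1/2})$. By (4), $S^{2/3}G_S$ varies by $o(1)$ on each such cube contained in $W_K$. Call such a cube *good* if it lies in $W_K$ and the infimum $g$ of $S^{2/3}G_S$ on it is at least $\lambda$.

Build a certificate by following the bisection rule, and stop at nodes that are not live or cannot be split. On reaching a good cube, divide it instead into the coarsest regular grid with
$$\delta_j\le\frac{(g-\epsilon_S)S^{-2/3}}{\vartheta m\gamma_j}\qquad(j=1,\dots,m),$$
where $\epsilon_S\to0$ and $\epsilon_SS^{-2/3}$ bounds the errors in Lemma 7.1. Every grid box then has bound at least $z_S$. The number of parts on each axis tends to infinity, so rounding it up costs a factor $1+o(1)$. All the grids together have at most $(\vartheta^m\kappa\,\mathcal I_S(K,\lambda)+o(1))S^{m/3}$ boxes.

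Every other leaf is a child of a live node that is not contained in a good cube. Fix $A$. Apart from at most $n_S(A)$ of them, these live nodes have longest side between $A^{-1}S^{-2/3}$ and $AS^{-2/3}$. By (6), the latter nodes lie in $W_{K-1}$ if $K$ is large in terms of $A$ and $M$. Their ancestor cubes of side about $S^{-1/2}$ then lie in $W_K$ and are not good, so $S^{2/3}G_S\le2\lambda$ on them.

These nodes occur at a bounded number of depths, and nodes of equal depth are disjoint. Comparing volumes gives

$$\begin{aligned}S^{-m/3}N\le{}&\vartheta^m\kappa\,\mathcal I_S(K,\lambda)+2S^{-m/3}n_S(A)\\&+C_A\operatorname{vol}\{|t|\le K\mid g_S(t)\le2\lambda\}+o(1).\end{aligned}\tag{10}$$

*Passage to the limit.* Choose $M$ large, and then choose $A$ so that the second term of (10) is small in probability, using Proposition 6.2. Next take $K$ as large as desired. Finally take $\lambda$ as small as desired, so that the third term is small in probability by Lemma 4.2(iii). By (9) and (10), the pair $S^{-m/3}(N_{LC},N_{LD})$ is then arbitrarily close in probability, for large $S$, to $(1,e^{-m})\kappa\,\mathcal I_S(K,\lambda)$. This proves the joint convergence. The statement on the ratio follows because $0<\mathcal I<\infty$. □

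## 8 Extensions and Limitations

A common way to strengthen the Lagrangian dual is to form groups of scenarios whose members share one copy of $x$. Groups of moderate size do not even change the constant in Theorem 7.2.

**Proposition 8.1.** *Suppose that the groups are chosen independently of the sample and have at most $k=o(S^{2/3})$ members each. Then Theorems 6.4 and 7.2 remain true with the grouped dual in place of $\beta_{LD}$.*

**Proof:** The grouped dual is at least $\beta_{LD}$, and it does not decrease when a box shrinks. It satisfies Lemma 3.1(ii) whenever $\mu^s$ is the same within each group.

Fix a cube of side $\delta=O(S^{-2/3})$. Let $n_i$ count the members of group $i$ with a breakpoint in a side of the cube, and put $U=\sum_in_i\mathbf 1\{n_i\ge2\}$. A group of size $k_i$ satisfies $\Pr(n_i=n)\le(Ck_i\delta)^n/n!$, and $k\delta\to0$. Hence $\mathrm Ee^U\le\exp(CSk\delta^2)$. By Markov's inequality and a union bound over grid cubes, with probability tending to one we have
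$$U/S\le C(k\delta^2+L)=o(S^{-2/3})$$
for all such cubes in $\mathcal R$.

Replace the scenarios counted by $U$ by constants, which changes the bound by $o(S^{-2/3})$. Each group then has at most one non-constant member. In the proofs of Theorem 6.4 and Lemma 7.1, the whole group can use the mixture chosen for that member. Both proofs go through, and Theorem 7.2 follows as before. □

If $d=0$, Lemma 4.2(ii) leaves $O(1)$ live cubes of each side $\delta\ge L$. Bisection then generates a tree of polylogarithmic size, with probability tending to one.

All the results concern fixed $m$ and large samples from a smooth density. They do not apply to the lattice scenarios in the first two test sets of [2], where many scenarios share their breakpoints. The lower bounds also do not cover relaxations with nonlinear multipliers or cuts, such as those of [6, 15].
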